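# Fake news in large markets: a quality ceiling for contested labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehsmann, Roussillon, and Schweinzer (2025) let two sellers of a credence good raise or lower the precision of a quality ranking. We solve this contest as the number of firms $n$ grows, for every way of grouping ranks into published grades. We keep their bounded qualities, uniform tastes, quadratic costs, and prior-based consumer beliefs, and hold these primitives fixed. Ranking noise belongs to a smooth, light-tailed class that includes the normal. Pure equilibria exist in all large markets. In the limit, the expected quality of the second grade cannot exceed a ceiling that depends only on the quality distribution and lies below the best quality. The top grade approaches the best quality if and only if the label names one winner and pools the next $n^{1-o(1)}$ firms, and the winner then prices out half of the consumers. Hence no format is asymptotically efficient, although the information needed for efficiency has vanishing cost. For uniform qualities, the best format realizes exactly three quarters of the gains from information, while a ban on fake news allows a suitable format to realize all of them.

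*JEL:* C72, D43, D83, L15.

*Keywords:* Labeling, Credence goods, Contests, Large markets, Extreme values.

## 1 Introduction

The firms that a ranking evaluates often have a say in how accurate it is. Rehsmann, Roussillon, and Schweinzer (2025), henceforth RRS, turn this observation into a contest. Two sellers of a credence good release costly information, helpful or misleading, and the sum of their releases sets the precision of a public ranking. The weaker seller may emit fake news. The market nevertheless supplies a useful label, because both sellers need one to escape Bertrand competition. Under a dispersion assumption on qualities, the revenues of both ranks rise with precision.

The markets that motivate this model, from university departments to certified foods, have many contestants. This raises two questions that a duopoly cannot answer. Does rivalry among many informed firms lead consumers to the best product? If not, can the publisher repair the failure by choosing between a complete list, a top ten, letter grades, and a single award?

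We answer both questions in the limit of many firms. As in RRS, qualities have a continuous positive density on a bounded interval, tastes are uniform, information costs are quadratic, and consumers read the label using their prior. These primitives stay fixed as $n$ grows. Firms are ranked by noisy scores. The noise is smooth, symmetric, and log-concave, with tails of order $\exp(-cx^\beta)$ on the logarithmic scale, where $\beta>1$. A *format* is any partition of the ranks into consecutive grades.

*First*, a pure equilibrium exists in every sufficiently large market, whatever the format and the realized qualities. *Second*, in the limit the expected quality of the second grade never exceeds a ceiling below the best quality. The ceiling does not depend on the format, the noise, willingness to pay, or the cost of information. The top grade approaches the best quality exactly when it holds one firm and the second grade pools $n^{1-o(1)}$ firms. The winner then charges a monopoly premium. *Third*, when at least two places are published individually, normal noise is the critical case: with heavier tails the label becomes worthless, and with lighter tails the cost of information stops mattering. In the latter case almost all firms whose quality is below the winner's expected quality emit fake news. *Fourth*, no format is asymptotically efficient. For uniform qualities on $[0,1]$, the ceiling is about $0.76$, and a single award is optimal and realizes three quarters of the gains from information. *Fifth*, for uniform qualities, prohibiting fake news makes full efficiency attainable.

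To see the mechanism, consider a guide that ranks a large number of wines. If its tasting is pure noise, the first and second wines are equally good in expectation and neither commands a premium. If its tasting is nearly perfect, both are close to the best possible wine, and again neither commands a premium. Industry revenue peaks in between. Beyond the peak, producers who lose from a sharper tasting lose more than the others gain, so their fake news outweighs the others' information. The guide can make accuracy profitable again by concealing the runner-up, but this removes the winner's competition.

The ceiling thus comes from a force that is absent in the RRS duopoly. Its proof rests on an estimate of how the quality gap between adjacent ranks responds to precision, which holds uniformly from worthless labels to nearly perfect ones.

### Related literature

The precision contest is due to RRS, as is the observation that quadratic costs make aggregate information independent of realized qualities. The score technology is that of Lazear and Rosen (1981). Wang (2010) lets a designer choose a contest's accuracy, and Drugov and Ryvkin (2020) show that noise tails govern optimal prizes. Our pricing stage is the vertical oligopoly of Gabszewicz and Thisse (1980).

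Many models find that competition promotes information. Gentzkow and Kamenica (2017) characterize the environments in which it cannot reveal less than collusion. Ivanov (2013) and Au and Kawai (2020) obtain full revelation as the number of senders grows, and Sanesi and Vaccari (2026) support it with three or more senders. Here, by contrast, one firm can cancel what another releases, and only the aggregate is observed. In Spiegler (2006) and Carlin (2009), competition increases obfuscation aimed at consumers who have difficulty evaluating offers. Hefti, Liu, and Schmutzler (2022) let rival firms shape the noise in consumers' perceptions.

It is known that quality information changes price competition. Board (2009) shows that this can stop disclosure from unraveling, and Bouton and Kirchsteiger (2011) show that reliable rankings can hurt consumers. In the duopoly of Shapiro and Vu (2025), noise lowers profits if buyers are risk neutral. Harbaugh and Rasmusen (2018), Goel (2022), and Whitmeyer (2026) justify coarse grades through participation, effort, and signaling costs. In our model, coarseness determines whether the graded firms want the grades to be accurate. The resulting tension between information and rents recalls Grossman and Stiglitz (1980).

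Gabaix et al. (2016) use extreme value theory to study markups, and Hall and Miller (2010) study the reliability of long rankings. We use standard facts about extremes (Resnick, 1987) and concomitants of order statistics (David and Nagaraja, 2003). We know of no earlier bound on endogenous label accuracy that holds across formats.

Section 2 presents the model and Section 3 the results. Appendix A works out examples, Appendix B proves existence, and Appendix C contains the remaining proofs.

## 2 Model of a large labeled credence market

### 2.1 Supply side

There are $n$ risk-neutral firms with zero production costs. Their qualities $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ are independent draws from a distribution $F$ with mean $m$ and a continuous, strictly positive density on $[0,1]$. Firms know $\boldsymbol\theta$, and consumers know only $F$.

Firm $i$ emits $\rho_i\in\mathbb R$ at cost $\delta\rho_i^2/2$, where $\delta>0$. The precision is $r=|\sum_i\rho_i|$. Reversing all signs changes nothing, so in pure profiles we take $\sum_i\rho_i\ge0$ and call a negative emission *fake news*. Firms are ranked by the scores
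$$X_i=r\theta_i+\varepsilon_i ,$$
where the $\varepsilon_i$ are independent of each other and of $\boldsymbol\theta$, with density $\varphi=e^{-V}$. We assume throughout:

> **(N)** $V$ is even and $C^4$, $V''>0$, the ratios $V'''/V''$ and $V''''/V''$ are bounded, and $V''(x)\sim\gamma x^{\beta-2}$ as $x\to\infty$ for some $\gamma>0$ and $\beta>1$.

Examples are $V(x)=(1+x^2)^{\beta/2}/\beta+\text{const}$. The case $\beta=2$ is the standard normal, which for $n=2$ gives the noise-based ranking of RRS up to the scale of $r$.

### 2.2 Demand side

A *format* partitions the ranks $1,\dots,n$ into consecutive blocks, called grades. Consumers observe $r$ and each firm's grade. Let $K$ be the number of single-firm grades before the first larger grade. That larger grade is the *pool*, and $L\ge2$ is its size. The complete ranking has $K=n$ and no pool. The *single award* has $K=1$ and $L=n-1$.

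Let $\Lambda^k(r)$ be the prior expected quality of the firm with the $k$-th highest score. The expected quality of a grade is the average of $\Lambda^k$ over its ranks. We write $\Lambda_W$ for the expected quality of the first grade (the winner) and $\Lambda_R$ for that of the second (the runner-up).

A unit mass of consumers has tastes $\mu$ uniform on $[0,s]$. Buying expected quality $\Lambda$ at price $p$ yields $\mu\Lambda-p$, and not buying yields zero. Ties are split evenly.

### 2.3 Labeling contest

After grades are published, firms set nonnegative prices. For $k\le K$, let $d_k$ be the difference in expected quality between the $k$-th grade and the next, with $d_n=\Lambda^n$ if $K=n$. These gaps are positive for $r>0$ by Lemma 2 below. Put $w_1=0$, $b_K=1/2$, and
$$w_k=\frac{d_k}{d_{k-1}+d_k},\qquad z_k=(1-w_{k-1})w_k,\qquad b_{k-1}=\frac1{2-z_kb_k}\qquad(2\le k\le K).\tag{1}$$

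**Lemma 1.** *If $r=0$ or $K=0$, all revenues are zero. Otherwise, in every pure price equilibrium only the first $K$ firms earn revenue, the winner charges $sd_1b_1$, and the revenues are*
$$P^1=sd_1b_1^2,\qquad P^k=z_kb_k^2P^{k-1}.\tag{2}$$
*Moreover, $1/2\le b_k\le2/3$. There is an equilibrium in which all other firms charge zero.*

We use this price equilibrium throughout. Let $q_i^k(\boldsymbol\theta,r)$ be the probability that firm $i$ has rank $k$. In the *emission game* at $\boldsymbol\theta$, firm $i$ maximizes
$$B_i(\boldsymbol\theta,r)-\frac\delta2\rho_i^2,\qquad B_i=\sum_{k\le K}q_i^k(\boldsymbol\theta,r)P^k(r).\tag{3}$$
Industry revenue $\Pi(r)=\sum_kP^k(r)=\sum_iB_i$ does not depend on $\boldsymbol\theta$.

### 2.4 Timing, information, and beliefs

The format is fixed first. Then qualities are drawn, firms emit, grades are published, prices are set, and consumers buy. Consumers evaluate grades by $\Lambda^k(r)$ and draw no further inference from $r$ or from prices. This is the convention under which RRS compute their prizes.

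An *equilibrium* assigns to every $\boldsymbol\theta$ a pure Nash equilibrium of the emission game, with the same precision $r$ for all $\boldsymbol\theta$. Precision and prices then reveal nothing beyond the grades, so beliefs obey Bayes' rule on the equilibrium path. If $K=0$, nobody emits, and we set $\Lambda_W=\Lambda_R=m$.

## 3 Results

The letters $c$ and $C$ denote positive constants that may depend on $F,V,s,\delta$, and on a fixed bound $R$ for $r$ where one is imposed. They never depend on $n$, the format, or $\boldsymbol\theta$. A dot denotes the operator $r\,d/dr$.

### 3.1 Preliminaries

For $\nu>2$, let $x_\nu$ be the level that the noise exceeds with probability $1/\nu$. By (N),
$$h_\nu:=V'(x_\nu)\sim c(\log\nu)^{1-1/\beta},\qquad \eta_\nu:=\frac{V''(x_\nu)}{h_\nu^2}\sim\frac{1-1/\beta}{\log\nu}.\tag{4}$$
The top of the ranking is governed by the *effective precision* $\tau=rh_n$. Define
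$$\ell_\tau(\theta)=\frac{e^{\tau\theta}}{\int e^{\tau\theta}\,dF},\qquad M(\tau)=\int\theta\,\ell_\tau\,dF,\qquad \pi(\tau)=\tau M'(\tau),\qquad \zeta(\tau)=\frac{\tau\pi'(\tau)}{\pi(\tau)}.$$
The function $M$ increases from $m$ to $1$. Its first two derivatives are the variance and the third central moment of $\theta$ under $\ell_\tau dF$. As $\tau\to\infty$, the variable $\tau(1-\theta)$ converges under this law, with all moments, to a standard exponential. Therefore
$$\pi(\tau)\sim M'(0)\tau,\quad \zeta\to1\quad(\tau\to0);\qquad\qquad \pi(\tau)\sim1/\tau,\quad \zeta\to-1\quad(\tau\to\infty).\tag{5}$$
In particular, $\pi'$ has a largest zero $\bar\tau\in(0,\infty)$. The **ceiling** is
$$\theta^c=M(\bar\tau)\in(m,1).$$
It depends only on $F$.

Put $\Lambda^{n+1}=0$, $\Delta_j=\Lambda^j-\Lambda^{j+1}$, and $Q_j=(\Lambda^1+\dots+\Lambda^j)/j$. Then $d_k=\Delta_k$, except that the gap above a pool is
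$$d_K=\sum_{j=K}^{K+L-1}\Big(1-\frac{j-K}{L}\Big)\Delta_j .\tag{6}$$
If $K=1$, we also have
$$\Pi=\frac s4\,d_1=\frac s4\Big(1+\frac1L\Big)(Q_1-Q_{L+1}).\tag{7}$$

**Lemma 2.** *(i) For $1\le j\le n$ and $r>0$, we have $\Delta_j>0$, $|\dot\Delta_j|+|\ddot\Delta_j|\le C\Delta_j$, and $0\le Q_j'\le Cn/j$.*

*(ii) Fix $R$ and let $n/j\to\infty$. Uniformly in $r\in(0,R]$, with $t=rh_{n/j}$,*
$$j\Delta_j\sim\eta_{n/j}\,\pi(t),\qquad \dot\Delta_j/\Delta_j=\zeta(t)+o(1),\qquad \dot Q_j\sim\pi(t),\qquad Q_j=M(t)+o(1).$$

Thus $M$ describes the winner's quality and $\pi$ describes its lead. Two numbers summarize a format with $K\ge1$. The first measures how far it isolates the winner:
$$\alpha_n=\frac{\log L}{\log n}\ \text{ if }K=1,\qquad \alpha_n=0\ \text{ if }K\ge2 .$$
The second, $\kappa_n$, is the value of $\Pi/s$ obtained by substituting $\Delta_j=1/j$ in (1), (2), and (6). It lies in $[1/4,1]$ if $K\ge2$, and in $[1/4,(1+\log L)/4]$ if $K=1$.

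**Lemma 3.** *(i) If $K\ge1$ and $r>0$, then $sd_1/4\le\Pi\le sd_1$ and $P^k+|\dot P^k|+|\ddot P^k|\le C2^{-k}\Pi$.*

*(ii) If $\alpha_n\to0$, then uniformly in $r\in(0,R]$,*
$$\Pi\sim s\kappa_n\eta_n\pi(\tau),\qquad \sum_k|\dot P^k-\zeta(\tau)P^k|=o(\Pi).$$

### 3.2 The labeling application

**Proposition 1 (Equilibrium).** *Let $K\ge1$.*

*(i) Every pure Nash equilibrium of the emission game, at any $\boldsymbol\theta$, satisfies $r>0$, $\delta\rho_i=\partial_rB_i$, and*
$$\Pi'(r)=\delta r .\tag{8}$$
*Equation (8) has a positive solution, and all its positive solutions are at most $C$.*

*(ii) There is $n_0$, independent of the format, such that for $n\ge n_0$ every positive solution of (8) is an equilibrium precision. Total emission costs tend to zero, uniformly over formats, equilibria, and $\boldsymbol\theta$.*

Equation (8) is the aggregation identity of RRS. The next result classifies its solutions. Every sequence of formats with $K\ge 1$ has a subsequence to which it applies.

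**Proposition 2 (Limit outcomes).** *Take formats with $K\ge1$ and $\alpha_n\to\alpha$. Let $r_n>0$ solve (8), and put $\tau_n=r_nh_n$.*

*(a) If $\alpha=0$, then prices tend to zero, $\Lambda_W$ and $\Lambda_R$ both equal $M(\tau_n)+o(1)$, and $\limsup\tau_n\le\bar\tau$. If in addition*
$$A_n:=(s/\delta)\,\kappa_nV''(x_n)\to A\in[0,\infty],$$
*then every limit point of $\tau_n$ solves $\tau=A\pi'(\tau)$. For $A=\infty$ this means $\pi'(\tau)=0$.*

*(b) If $0<\alpha<1$, put $\lambda=(1-\alpha)^{1-1/\beta}$. Then $\tau_n$ is bounded, and each limit point $\tau$ is positive and satisfies*
$$\pi(\tau)=\pi(\lambda\tau),\qquad\lambda\tau<\bar\tau .$$
*Along the corresponding subsequence, $\Lambda_W\to M(\tau)$ and $\Lambda_R\to M(\lambda\tau)$.*

*(c) If $\alpha=1$, then $\tau_n\to\infty$, $\Lambda_W\to1$, and $\Lambda_R\to m$.*

Our main result follows.

**Proposition 3 (Quality ceiling).** *Fix $F$, noise satisfying (N), and any $s,\delta>0$. For every sequence of formats and equilibria,*
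$$\limsup_{n\to\infty}\Lambda_R\le\theta^c<1 .$$
*Moreover, $\Lambda_W\to1$ if and only if $K=1$ for all large $n$ and $\log L/\log n\to1$. In that case $\Lambda_R\to m$, the winner's price tends to $s(1-m)/2$, and the winner serves half of the consumers.*

A large market contains many products of nearly the best quality. Some formats find one of them, but none sets two of them against each other in its first two grades. Cheaper information does not raise the ceiling, because the bound holds wherever industry revenue is still increasing in precision.

**Remark 1 (Normal noise is critical).** Let $K\ge2$. If $\beta<2$, then $A=0$ and the winner is no better than a random product in the limit. If $\beta>2$, then $A=\infty$ and $s$ and $\delta$ drop out of the limit equation. For standard normal noise and the complete ranking, $\kappa_n\to1/3$ (Appendix A.2), and the limit equation is $3\delta\tau=s\pi'(\tau)$.

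Randomization does not lift the ceiling in the game (3).

**Proposition 4 (Mixed emissions).** *Take formats with $K\ge1$ and $\alpha_n\to\alpha$, arbitrary quality profiles, and mixed Nash equilibria of the emission games. Put $r_n=|\mathbb E\sum_i\rho_i|$. Then $\Lambda_W(r)-\Lambda_W(r_n)$ and $\Lambda_R(r)-\Lambda_R(r_n)$ tend to zero in probability. Along subsequences with $r_n\ge(\log n)^{-2}$, the conclusions of Proposition 2 hold at $r_n$. Along those with $r_n<(\log n)^{-2}$, both expected qualities tend to $m$.*

We return to pure equilibria and ask who obfuscates.

**Proposition 5 (Sources of fake news).** *Take equilibria with $K\ge1$, $\alpha_n\to\alpha<1$, and $\tau_n\to\tau>0$. Put $\theta^f=M(\tau)-\zeta(\tau)/\tau$ if $\alpha=0$, and $\theta^f=M(\tau)$ if $\alpha>0$. For almost every sequence of qualities, $\rho_i$ has the sign of $\theta_i-\theta^f$ for all but $o(n)$ firms.*

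In the language of RRS, $M(\tau)$ reflects the categorization effect and $\zeta(\tau)/\tau$ the differentiation effect. If $\alpha>0$ or $A=\infty$, the differentiation effect is exhausted and the threshold is the winner's expected quality. For uniform qualities, $K\ge2$, and $\beta>2$, about 76 percent of firms emit fake news.

### 3.3 Welfare properties

Welfare $W_n$ is the expected value of consumption less emission costs. It equals $sm/2$ without a label and cannot exceed $s/2$. The share of the gains from information that the market realizes is
$$\mathcal E_n=\frac{W_n-sm/2}{s(1-m)/2}.$$
Full efficiency is feasible in the limit. If each firm emitted $1/n$ under the complete ranking, total costs would be $\delta/(2n)$. Lemmas 1 and 2 would give $\Lambda_W\to1$ with vanishing prices, and so $\mathcal E_n\to1$.

**Proposition 6 (No efficient format).** *For every sequence of formats and equilibria,*
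$$\limsup_{n\to\infty}\mathcal E_n\le1-\frac{1-\theta^c}{4(1-m)}<1 .$$
*The single award yields $\mathcal E_n\to3/4$. If $F$ is uniform, then $\limsup\mathcal E_n\le3/4$ for all formats, so the single award is asymptotically optimal.*

For uniform qualities, the whole loss can be attributed to fake news.

**Proposition 7 (Banning fake news).** *Let $F$ be uniform, $K=1$, and $L=\lfloor\sqrt n\rfloor$. Restrict the game (3) to $\rho_i\ge0$. For large $n$, it has a pure Nash equilibrium at every $\boldsymbol\theta$. Every measurable selection of such equilibria yields $\mathcal E_n\to1$.*

**Remark 2 (Beliefs).** In Propositions 4 and 7, precision may vary with $\boldsymbol\theta$. Consumers' disregard of this dependence is then an assumption, and no longer a consequence of Bayes' rule. Welfare in Proposition 7 is computed from true qualities.

## 4 Concluding remarks

With two firms, a sharper label separates the competitors. With many, it eventually brings the leaders together, and the industry stops supplying precision before that happens. A publisher can obtain an accurate winner or competitive prices, but in the limit no grouping of ranks delivers both.

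Three restrictions should be kept in mind. The limit holds $s$ and $\delta$ fixed, and its scales are powers of $\log n$, so it may be approached slowly. Assumption (N) excludes the exponential tails that generate logit and Tullock rankings. Finally, we do not study equilibria in which consumers infer qualities from the precision itself.

## A Appendix: Examples

### A.1 Uniform qualities

With $u=\tau/2$,
$$M(\tau)=1-\frac1\tau+\frac1{e^\tau-1},\qquad M'(\tau)=\frac14\Big(\frac1{u^2}-\frac1{\sinh^2u}\Big),\qquad \pi(\tau)=\frac1\tau-\frac{\tau e^\tau}{(e^\tau-1)^2}.$$
We need four facts.

**(U1)** *$\pi'$ has a unique positive zero, and $\bar\tau<4$.* The sign of $-\pi'$ is that of $\sinh^3u+u^2\sinh u-2u^3\cosh u$. For odd $k$, the coefficient of $u^k/k!$ in this function is $(3^k-3)/4+k(k-1)-2k(k-1)(k-2)$. It is zero for $k=1,3$, negative for $k=5$, and positive for $k\ge7$. After division by $u^5$, the function therefore increases strictly from a negative value. It is positive at $u=2$. Numerically, $\bar\tau\approx3.82$ and $\theta^c\approx0.76$.

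**(U2)** *$1/36<M'\le1/12$ on $[0,4]$.* The sign of $M''$ is that of $u^3\cosh u-\sinh^3u$, whose Taylor coefficients are nonpositive. Also $M'(0)=1/12$ and $M'(4)>0.043$.

**(U3)** *$\pi(\tau)\le1-M(\tau)$.* This follows from $\tau e^\tau\ge e^\tau-1$.

**(U4)** *$\zeta(\tau)+\tau(1-M(\tau))>0$ for $\tau>0$.* The left side is the elasticity of
$$\pi(\tau)\ell_\tau(1)=\frac{1-u^2/\sinh^2u}{1-e^{-2u}}.$$
It is positive exactly when $2ue^u(u\cosh u-\sinh u)>(\sinh u+u)(\sinh u-u)$. This holds because $2ue^u>\sinh u+u$ and $u\cosh u-\sinh u\ge\sinh u-u>0$.

### A.2 The complete ranking

For $\Delta_j=1/j$, we have $z_k=(k-1)^2/(4(k-1)^2-1)$. Replace the number $2$ in the recursion for $b_k$, including $b_K=1/2$, by a variable $x$. Then $b_1$ is a convergent of Gauss's continued fraction for $\operatorname{artanh}(1/x)$, which converges locally uniformly on $\mathbb C\setminus[-1,1]$ (Wall, 1948). Differentiation gives $-b_k'=b_k^2(1-z_{k+1}b_{k+1}')$, so $\kappa_n=-b_1'(2)$ by (2). Hence $\kappa_n\to1/(2^2-1)=1/3$.

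## B Appendix: Equilibrium existence

This appendix uses Lemmas 1–3, Proposition 1(i), and Proposition 2, whose proofs do not depend on it. Let $S_0$ be the survival function of the noise. By (N), the hazard rate $H_0=\varphi/S_0$ is increasing, $H_0\ge V'$, and $H_0(x)\sim V'(x)$ and $-\log S_0(x)\sim cx^\beta$ as $x\to\infty$.

**Lemma 4.** *The following hold for large $n$, all formats with $K\ge1$, and all $\boldsymbol\theta$.*

*(i) For all $r>0$ and $k$, $\sum_i|\partial_r\Pr(\mathrm{rank}_i\le k)|\le Ckh_n$. Consequently $Q_k'\le Ch_n$, $\Pi\le Crh_n$, and $\sum_i|\partial_rB_i|\le Ch_n$.*

*(ii) Let $R_n=(\log\log n)^3$. If $0<r\le R_n$, then $B_i+|\partial_rB_i|\le n^{-1/3}$. If also $r\ge(\log n)^{-3}$, then $\partial_r^2B_i\le n^{-1/3}$.*

**Proof.** (i) The case $k=n$ is trivial. For $k<n$, let $Z$ be the $k$-th largest of $\varepsilon_j+r(\theta_j-\theta_i)$ over $j\ne i$. It is 1-Lipschitz in $r$, and $\Pr(\mathrm{rank}_i\le k)=\mathbb E S_0(Z)$. The derivative is thus bounded in absolute value by
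$$\mathbb E\varphi(Z)=\mathbb E\big[H_0(Z)\mathbf 1\{\varepsilon_i>Z\}\big]\le\mathbb E\big[H_0(\max_j\varepsilon_j)\mathbf 1\{\mathrm{rank}_i\le k\}\big].$$
Summing over $i$ gives $k\,\mathbb EH_0(\max_j\varepsilon_j)$, which is at most $Ckh_n$ by the moment bound (13) below.

Since $kQ_k=\mathbb E\sum_i\theta_i\Pr(\mathrm{rank}_i\le k\mid\boldsymbol\theta)$, we get $Q_k'\le Ch_n$. Every $Q_j$ is at least $m$. By (7), or by $d_1=2(Q_1-Q_2)$ if $K\ge2$, it follows that $d_1\le2(Q_1-m)\le Crh_n$. The remaining claims follow from Lemma 3(i).

(ii) By Chebyshev's inequality, at least $(\log n)^2$ rivals of firm $i$ have noise above $x_{\sqrt n}$, except with probability $O(n^{-1/2})$. On that event, a rank of at most $(\log n)^2$ requires $\varepsilon_i\ge x_{\sqrt n}-R_n$. This has probability $n^{-1/2+o(1)}$, because $R_n=o(x_n)$. Hence
$$\sum_kk^22^{-k}q_i^k\le n^{-1/2+o(1)}.\tag{9}$$

For an ordered list $I$ of $k$ distinct firms, let $q_I(r)$, $r\in\mathbb R$, be the probability that they take the first $k$ ranks in that order. This event is a convex set in $(\boldsymbol\varepsilon,r)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log q_I$ is concave.

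Let $r\in[-1,R_n+1]$. The list occurs if all unlisted noises are below $x_n$ and the listed scores fall, in the right order, into $k$ consecutive intervals of length $1/k$ starting at $x_n+R_n+1$. Therefore
$$q_I\ge\tfrac14\big(\varphi(x_n+R_n+3)/k\big)^k\ge n^{-3k}.$$
Concavity now gives $|q_I'|\le3k(\log n)q_I$ on $[0,R_n]$, and $q_I''\le(q_I')^2/q_I\le9k^2(\log n)^2q_I$. Summing over lists that end with $i$ gives $|\partial_rq_i^k|\le3k(\log n)q_i^k$ and $\partial_r^2q_i^k\le9k^2(\log n)^2q_i^k$.

By Lemma 3(i) and part (i), $|(P^k)'|\le C2^{-k}h_n$ and $|(P^k)''|\le C2^{-k}/r^2$. Each of the three quantities in the claim is therefore at most a power of $\log n$ times the sum in (9). ∎

**Proof of Proposition 1(ii).** We first show that, for large $n$, all positive solutions of (8) satisfy $r\ge(\log n)^{-2}$. Otherwise take a violating subsequence with $\alpha_n\to\alpha$. Then $\tau_n\to0$, so $\alpha=0$ by Proposition 2. Lemma 3(ii) gives $\delta r^2=\dot\Pi\ge c\eta_nrh_n$. Hence $r\ge c/\log n$, a contradiction.

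Given a solution $r$, put $\rho_i=\partial_rB_i(\boldsymbol\theta,r)/\delta$. These emissions sum to $r$, and $|\rho_i|\le Cn^{-1/3}$. Emitting zero guarantees a nonnegative payoff, and $B_i\le s$. A best response $\rho$ therefore exists and satisfies $|\rho|\le\sqrt{2s/\delta}$. The resulting precision is bounded, so Lemma 4(ii) improves this to $\delta\rho^2/2\le n^{-1/3}$.

The interval of such $\rho$ contains $\rho_i$. On it, the aggregate emission stays in $[(\log n)^{-3},R_n]$, so the payoff is strictly concave by Lemma 4(ii). Since $\rho_i$ satisfies the first-order condition, it is a global best response. Finally,
$$\sum_i\rho_i^2\le\max_i|\rho_i|\sum_i|\rho_i|\le Cn^{-1/3}h_n\to0 .\qquad∎$$

## C Appendix: Proofs

**Proof of Lemma 1.** If all rivals with weakly higher expected quality charge positive prices, a firm earns positive revenue by charging a small enough positive price. By induction, the first $K$ firms have positive prices and sales in any pure equilibrium.

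If all pool members charged positive prices, all would earn positive revenue. They would then charge the same price, and undercutting would pay. So some pool member charges zero, and no firm in or below the pool earns revenue. This also covers $K=0$ and $r=0$.

The first $K$ firms are separated by the cutoffs $(p^k-p^{k+1})/d_k$, with $p^{K+1}=0$. Their first-order conditions are
$$2p^1=sd_1+p^2,\qquad 2p^k=w_kp^{k-1}+(1-w_k)p^{k+1}\quad(2\le k\le K).$$
Backward substitution gives the unique solution $p^k=w_kb_kp^{k-1}$, $p^1=sd_1b_1$. We have $w_Kb_K\le1/2$. If $w_{k+1}b_{k+1}\le1/2$, then $1/2\le b_k\le2/(3+w_k)$, so $b_k\le2/3$ and $w_kb_k\le1/2$.

At these prices, firm $k$ sells $p^k(1/d_{k-1}+1/d_k)/s>0$, where $1/d_0=0$. This gives (2). Each firm's demand is the positive part of a concave function of its own price, so the first-order conditions are sufficient. No other firm can gain if all firms outside the first $K$ charge zero. ∎

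**Proof of Lemma 2.** Subtract $r$ from all scores, so that $X=\varepsilon-ry$ with $y=1-\theta$. Given $(r,x)$, write $\varepsilon=x+ry$. The density and survival function of $X$ are $g=\int\varphi(\varepsilon)\,dF$ and $S=\int S_0(\varepsilon)\,dF$. Brackets $\langle\cdot\rangle$ denote expectation given $X=x$, and tildes denote a conditionally independent copy. Let $X_{(j)}$ be the $j$-th highest score.

*Step 1: Representations.* Put $a=\langle\theta\rangle$. Let $\Gamma>0$ be the average of $V''$ between $\varepsilon$ and $\tilde\varepsilon$. Then
$$\partial_xa=\operatorname{Cov}(y,V'(\varepsilon)\mid x)=\frac{rN}{g^2},\qquad N=\frac12\iint(y-\tilde y)^2\,\Gamma\,\varphi(\varepsilon)\varphi(\tilde\varepsilon)\,dF\,dF .$$
We have $\Lambda^j=\mathbb E\,a(r,X_{(j)})$, and $a\to0$ as $x\to-\infty$ because $V'\to-\infty$. Thus, for $1\le j\le n$,
$$\Delta_j=\int\partial_xa\,\binom njS^j(1-S)^{n-j}\,dx=\frac1j\,\mathbb E\,\psi(r,X_{(j)}),\qquad\psi=\frac{rSN}{g^3}>0.\tag{10}$$
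Given $X_{(j+1)}=x$, the first $j$ firms are, up to order, independent draws conditioned on $X>x$. So $Q_j=\mathbb E\,\bar a(r,X_{(j+1)})$ for $j<n$, where $\bar a=\int\theta S_0(\varepsilon)\,dF/S$.

Let $D=r\partial_r-r\langle y\rangle\partial_x$. Then $DS=0$, so $D$ differentiates at a fixed quantile. The law of $S(r,X_{(j)})$ does not depend on $r$. Therefore
$$j\dot\Delta_j=\mathbb E\,D\psi,\qquad j\ddot\Delta_j=\mathbb E\,D^2\psi,\qquad \dot Q_j=\mathbb E\,\chi(r,X_{(j+1)}),$$
where $\chi:=D\bar a=r\operatorname{Var}(\theta\mid x)\,g/S$. The bounds below justify differentiating under the expectation. Since $0\le\chi\le Cr/S$ and $\mathbb E[1/S(r,X_{(j+1)})]=n/j$, we get $0\le Q_j'\le Cn/j$. Also $Q_n=m$.

*Step 2: Uniform bounds.* Fix $(r,x)$. Let $x_0$ be the point of $[x,x+r]$ nearest to zero, and put
$$\omega=\min\Big\{r,\frac1{1+|V'(x_0)|}\Big\},\qquad u=\frac{\varepsilon-x_0}\omega .$$
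On $[x,x+r]$, convexity bounds $V(\varepsilon)-V(x_0)$ below both by $|V'(x_0)||\varepsilon-x_0|$ and by $V(\varepsilon-x_0)-V(0)\ge|\varepsilon-x_0|-C$. Averaging gives $V(\varepsilon)-V(x_0)\ge|u|/2-C$ if $\omega<r$. The same bound is trivial if $\omega=r$, since then $|u|\le1$. By (N), $V(\varepsilon)-V(x_0)\le C$ for $|u|\le1$. As the density of $F$ is bounded above and away from zero, we conclude:

> $(*)$ The conditional density of $u$ is at most $Ce^{-|u|/2}$, and at least $c$ on an interval of length $1/2$ within $[-1,1]$.

Call a quantity *tame* if its absolute value is at most $C(1+|u|+|\tilde u|)^C$, uniformly in $(r,x)$. By (N) and $\omega\le1$, the quantities $\omega V'(\varepsilon)$, $\omega^2V''(\varepsilon)$, $\Gamma/V''(x_0)$, and $V''(x_0)/\Gamma$ are tame. Holding $y$ fixed,
$$D\varepsilon=r(y-\langle y\rangle)=\omega(u-\langle u\rangle),\qquad D^2\varepsilon=D\varepsilon+\langle V'(\varepsilon)(D\varepsilon)^2\rangle .$$
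So $D\varepsilon/\omega$ and $D^2\varepsilon/\omega$ are tame. By the chain rule and (N), so are $D^i\varphi(\varepsilon)/\varphi(\varepsilon)$ and $D^i\Gamma/(\omega\Gamma)$ for $i=1,2$.

By $(*)$, tame quantities have bounded conditional expectations, and $N/g^2\ge c(\omega/r)^2V''(x_0)$. It follows that $|D^ig|\le Cg$ and $|D^iN|\le CN$. Since $Dr=r$ and $DS=0$, we obtain $|D^i\psi|\le C\psi$. This completes (i).

*Step 3: The upper tail.* Let $x\to\infty$ and put $\sigma=rV'(x)$. Then $x_0=x$ and $\omega\le1/V'(x)\to0$. Uniformly in $r$ and locally uniformly in $(u,\tilde u)$,
$$V(\varepsilon)-V(x)-\sigma y\to0,\quad \omega\big(V'(\varepsilon)-V'(x)\big)\to0,\quad \frac{\Gamma}{V''(x)}\to1,\quad\frac{D\Gamma}\Gamma\to0,\quad \frac{V'(x)}{H_0(\varepsilon)}\to1 .$$
The last ratio is at most one. The law of $u$ under $\ell_\sigma dF$ also satisfies $(*)$. Hence expectations of tame quantities may be computed under $\ell_\sigma dF$ with error $o(1)$, and the variance of $u$ stays bounded away from zero. This yields
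$$\operatorname{Var}(\theta\mid x)\sim M'(\sigma),\qquad N/g^2\sim V''(x)M'(\sigma),\qquad S/g=\langle1/H_0(\varepsilon)\rangle\sim1/V'(x).$$
Since $\langle D\varepsilon\rangle=0$, we also get $Dg/g=-\langle(V'(\varepsilon)-V'(x))D\varepsilon\rangle\to0$, and
$$\frac{DN}N=-2\sigma\frac{\langle(y-\tilde y)^2(y-\langle y\rangle)\rangle}{\langle(y-\tilde y)^2\rangle}+o(1)=\frac{\sigma M''(\sigma)}{M'(\sigma)}+o(1).$$
Therefore, uniformly in $r>0$,
$$\psi\sim\frac{V''(x)}{V'(x)^2}\,\pi(\sigma),\qquad \frac{D\psi}\psi=\zeta(\sigma)+o(1),\qquad\chi\sim\pi(\sigma).\tag{11}$$

Now let $r\le R$ and $H(x)=1+V'(x^+)$. On compact sets of $x$ we have $\psi\le Cr$. If $x$ is bounded above, then $\chi\le Cr$. Together with (11), this gives
$$\psi\le C\,\frac{V''(x)}{H(x)^2}\,\pi(rH(x))\quad(x\ge0),\qquad\chi\le C\pi(rH(x))\quad(x\in\mathbb R).\tag{12}$$

*Step 4: Averaging.* The score $X_{(j)}$ differs by at most $R$ from the $j$-th highest noise $\varepsilon_{(j)}$. The variable $U=S_0(\varepsilon_{(j)})$ is the $j$-th smallest of $n$ uniforms. Put $Y=|\log(nU/j)|$. Markov's inequality, applied to $U$ and to the number of uniforms below $je^{-v}/n$, gives $\Pr(Y>v)\le2e^{-v}$. Since $-\log S_0(x)\sim cx^\beta$, we have $X_{(j)}/x_{n/j}\to1$ in probability, uniformly in $r$, and
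$$\left(\frac{1+X_{(j)}^+}{1+x_{n/j}}\right)^{\pm1}\le C(1+Y).\tag{13}$$
The same bound holds for $\varepsilon_{(j)}$.

By (5), $\zeta$ is bounded and uniformly continuous in $\log\tau$. By (11)–(13), the variable $\psi(r,X_{(j)})/(\eta_{n/j}\pi(t))$ thus tends to one in probability, and is at most $C(1+Y)^C$ on $\{X_{(j)}\ge0\}$.

For $x<0$ we have $\partial_xa\le Cr(1+|x|)^C$ and $1-S\le1-S_0(x+R)$. As $j\binom nj=e^{o(n)}$, the region $x<0$ contributes at most $Cre^{-cn}$ to $j\Delta_j$ in (10). This is of smaller order than $\eta_{n/j}\pi(t)\ge cr/(\log n)^2$. So the convergence holds in $L^1$, which is the first claim of (ii).

The second claim follows because $D\psi/\psi$ is bounded and $D\psi/\psi-\zeta(t)\to0$ in probability. The same argument for $\chi$, with $j+1$ in place of $j$, gives the third. Integrating $Q_j'\sim h_{n/j}M'(rh_{n/j})$ from $Q_j(0)=m$ gives the fourth. ∎

**Proof of Lemma 3.** (i) Lemma 1 gives $P^1\ge sd_1/4$ and $P^k\le sd_1(4/9)^k$. Each $d_k$ is a positive combination of the $\Delta_j$. By Lemma 2(i), the first two dot derivatives of $\log d_k$, $\log w_k$, $\log(1-w_k)$, and $\log z_k$ are therefore bounded, with $k\ge2$ in the last three. Next,
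$$\dot b_k=b_k^2\big(\dot z_{k+1}b_{k+1}+z_{k+1}\dot b_{k+1}\big),\qquad b_k^2z_{k+1}\le4/9.\tag{14}$$
This contraction bounds $\dot b_k$ uniformly, and differentiating it again bounds $\ddot b_k$. By (2), the first two dot derivatives of $\log P^k$ are $O(k)$. Since $k^2(4/9)^k\le C2^{-k}$, the claim follows.

(ii) It suffices to argue along subsequences. If $K=1$, then $\log L=o(\log n)$. By (4), $h_{n/j}\sim h_n$ and $\eta_{n/j}\sim\eta_n$ uniformly over $j\le L$. Summing Lemma 2(ii) in (6) gives both claims.

If $K\ge2$, we may assume that $K\to\infty$, or that $K$ is constant and $L$ is constant or tends to infinity. Fix $2\le k\le K$. Unless $k=K$ and $L\to\infty$, Lemma 2(ii) shows that $w_k$ converges to its value at $\Delta_j=1/j$, and that
$$\dot w_k=w_k(1-w_k)\big(\dot d_k/d_k-\dot d_{k-1}/d_{k-1}\big)\to0 .$$
If $k=K$ and $L\to\infty$, divergence of the harmonic series gives $d_K/d_{K-1}\to\infty$. Then $w_K\to1$, as it does at $\Delta_j=1/j$, and again $\dot w_K\to0$. All these limits are uniform in $r$.

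Thus each $z_k$ has a positive limit and $\dot z_k\to0$. The recursion (1) contracts by the factor $4/9$, so each $b_k$ has the same limit as at $\Delta_j=1/j$. By (14), $\dot b_k\to0$. Hence, for fixed $k$, $P^k/(sd_1)$ has the same limit as at $\Delta_j=1/j$, and $\dot P^k/P^k-\zeta(\tau)\to0$. Part (i) allows summation over $k$, and $d_1\sim\eta_n\pi(\tau)$. ∎

**Proof of Proposition 1(i).** Fix $n$. By (10), $P^1(r)/r$ is bounded away from zero as $r\to0$. Also $q_i^1\to1/n$. At a Nash equilibrium with $r=0$, revenues would be zero and so nobody would emit. Any firm would then gain from a small emission. Hence $r>0$. The first-order conditions are $\delta\rho_i=\partial_rB_i$, and their sum is (8).

The function $\Pi(r)-\delta r^2/2$ tends to zero as $r\to0$, is positive for small $r$, and is negative for large $r$. Its maximizer solves (8). Any positive solution satisfies $\delta r^2=\dot\Pi\le C\Pi\le Cs$. ∎

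**Proof of Proposition 2.** The $r_n$ are bounded, so Lemmas 2(ii) and 3(ii) apply. In every case, $\Lambda_W=Q_1=M(\tau_n)+o(1)$.

(a) By Lemma 3, $d_1\le C\kappa_n\eta_n\to0$. So prices vanish and $\Lambda_R=\Lambda_W+o(1)$. Substituting Lemma 3(ii) in $\delta r_n^2=\dot\Pi$ gives
$$\tau_n=A_nM'(\tau_n)\big(\zeta(\tau_n)+o(1)\big).$$
The left side is positive, so $\liminf\zeta(\tau_n)\ge0$. But $\zeta$ is negative on $(\bar\tau,\infty)$ and tends to $-1$. Hence $\limsup\tau_n\le\bar\tau$. The limit equation follows from $\pi'=M'\zeta$.

(b) By (4), $h_{n/(L+1)}/h_n\to\lambda$. From (7), (8), and Lemma 2(ii),
$$\frac{4\delta r_n^2}{s\,\pi(\tau_n)}=1-\frac{\pi(\lambda\tau_n)}{\pi(\tau_n)}+o(1).$$
If $\tau_n\to\infty$ along a subsequence, the right side tends to $1-1/\lambda<0$, which is impossible. So $\tau_n$ is bounded. The left side equals $4\delta\tau_n/(sh_n^2M'(\tau_n))$ and therefore tends to zero.

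If $\tau_n\to0$ along a subsequence, the right side tends to $1-\lambda>0$, which is again impossible. Every limit point is thus positive and satisfies $\pi(\tau)=\pi(\lambda\tau)$. By Rolle's theorem, $\pi'$ vanishes somewhere in $(\lambda\tau,\tau)$, so $\lambda\tau<\bar\tau$. Finally, $\Lambda_R=Q_{L+1}+O(1/L)\to M(\lambda\tau)$.

(c) We may assume that $n/(L+1)$ is bounded or tends to infinity. Put $\hat h=1$ in the first case and $\hat h=h_{n/(L+1)}$ in the second. In both, $\hat h=o(h_n)$, and Lemma 2 gives $0\le\dot Q_{L+1}\le Cr_n\hat h=o(\tau_n)$. Equation (8) reads
$$\frac{4\delta r_n^2}{s(1+1/L)}+\dot Q_{L+1}=(1+o(1))\,\pi(\tau_n).\tag{15}$$
If $\tau_n$ were bounded along a subsequence, the left side would be $o(\tau_n)$ and the right side at least $c\tau_n$. Hence $\tau_n\to\infty$ and $\Lambda_W\to1$. Then $\pi(\tau_n)\to0$, and (15) gives $r_n\to0$.

In the first case, $0\le Q_{L+1}-m\le Cr_n\to0$. In the second, (15) gives $\pi(r_n\hat h)\le C/\tau_n$. Since $\pi(t)\ge c\min\{t,1/t\}$ and $r_n\hat h=o(\tau_n)$, this forces $r_n\hat h\to0$. Again $Q_{L+1}\to m$, and so $\Lambda_R\to m$. ∎

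**Proof of Proposition 3.** Every subsequence has a further subsequence on which either $K=0$, or $K\ge1$ and $\alpha_n$ converges. On it, $\limsup\Lambda_R\le M(\bar\tau)$ by Proposition 2. The same proposition shows that $\Lambda_W\to1$ if $\alpha=1$, and that $\Lambda_W$ stays bounded away from one otherwise. If $K=1$, the winner charges $sd_1/2$ and serves the tastes $\mu>s/2$. ∎

**Proof of Proposition 4.** Let $Z=\sum_i\rho_i$, with signs chosen so that $\mathbb EZ=r_n$. Call a quantity *negligible* if it is $o((\log n)^{-k})$ for every $k$. Each firm can secure a nonnegative payoff, so $|\rho_i|\le C$ almost surely and $\sum_i\mathbb E\rho_i^2\le C$. Bernstein's inequality gives $\Pr(|Z-r_n|\ge v)\le Ce^{-cv}$, also conditionally on any one $\rho_i$.

By the proof of Proposition 1(i), $B_i(\boldsymbol\theta,|z|)$ rises at least linearly on both sides of $z=0$. A best response therefore gives the event $Z=0$ probability zero, and it satisfies
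$$\delta\rho_i=\mathbb E\big[\operatorname{sgn}(Z)\,\partial_rB_i(\boldsymbol\theta,|Z|)\bigm|\rho_i\big].$$
Taking expectations and summing gives $\delta r_n=\mathbb E[\operatorname{sgn}(Z)\Pi'(|Z|)]$.

We have $|\Pi'(r)|\le C\min\{h_n,1/r\}$. If $r_n\ge2$, it follows that $\delta r_n\le C+Ch_ne^{-cr_n}$. Hence $r_n\le C\log\log n$, and $\Pr(|Z|>R_n\mid\rho_i)$ is negligible. By Lemma 4, the $|\rho_i|$ are then uniformly negligible and $\sum_i\mathbb E|\rho_i|\le Ch_n$. So $\operatorname{Var}Z$ is negligible.

By Lemma 4(i), $\Lambda_W$ and $\Lambda_R$ are Lipschitz in $r$ with constant $Ch_n$. This proves the first and last claims. If $r_n\ge(\log n)^{-2}$, then $|\Pi''(r)|\le C/r^2$ shows that $\Pi'(r_n)-\delta r_n$ is negligible. In particular, $r_n$ is bounded. Since $\eta_n\pi(\tau_n)\ge c(\log n)^{-4}$, this error is absorbed by the $o(1)$ terms in the proof of Proposition 2. ∎

Propositions 5 and 7 require individual ranking probabilities.

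**Lemma 5.** *Suppose the empirical distribution of $\theta_1,\dots,\theta_n$ converges weakly to $F$. For fixed $k$, the difference $nq_i^k(\boldsymbol\theta,\tau/h_n)-\ell_\tau(\theta_i)$ and its $\tau$-derivative tend to zero, uniformly in $i$ and locally uniformly in $\tau$.*

**Proof.** Fix $\tau\in\mathbb R$ and put $Y_i=\tau\theta_i+h_n(\varepsilon_i-x_n)$. Since $H_0\sim h_n$ near $x_n$, we have $n\Pr(Y_i>v)\sim e^{\tau\theta_i-v}$, uniformly in $i$ and locally uniformly in $v$.

Take a list $I$ of length $k$, and let $Y^*$ be the largest unlisted $Y_j$. Uniformly in $I$, $e^{-Y^*}\int e^{\tau\theta}dF$ converges in law to a standard exponential. The excesses of the listed $Y_i$ over a given level are asymptotically independent standard exponentials. So, given $Y^*=v$, the list occurs with probability
$$(1+o(1))\,\frac{e^{-kv}}{n^kk!}\prod_{i\in I}e^{\tau\theta_i}.$$

To integrate this, let $\varepsilon^*$ be the largest unlisted noise. Given the unlisted noises, the list has probability at most $S_0(\varepsilon^*-|\tau|/h_n)^k$. As $H_0\le2h_n$ below $x_n$, this is at most $e^{2k|\tau|}n^{-k}(1+nS_0(\varepsilon^*))^k$. Every moment of $nS_0(\varepsilon^*)$ is bounded in $n$, which gives uniform integrability. Hence, uniformly in $I$,
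$$n^kq_I(\tau/h_n)-\prod_{i\in I}\ell_\tau(\theta_i)\to0 .$$

If differentiable concave functions converge pointwise on $\mathbb R$ to a differentiable function, they and their derivatives converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Apply this to $\log(n^kq_I)$ along any sequence of lists whose qualities converge. By compactness, the last display then holds together with its $\tau$-derivative, uniformly in $I$ and locally uniformly in $\tau$. Sum over lists ending with $i$, using $\int\ell_\tau dF=1$ and $\int\partial_\tau\ell_\tau\,dF=0$. ∎

**Proof of Proposition 5.** The hypothesis of Lemma 5 holds almost surely. Put $\zeta^*=\zeta(\tau)$ if $\alpha=0$, and $\zeta^*=0$ otherwise. Then $\sum_k|\dot P^k-\zeta^*P^k|=o(\Pi)$. For $\alpha=0$ this is Lemma 3(ii). For $\alpha>0$ it holds because $K=1$, $\dot\Pi=\delta r_n^2\to0$, and $\Pi$ is bounded away from zero.

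By Proposition 1(i), $\delta r_n\rho_i=\sum_k(\dot q_i^kP^k+q_i^k\dot P^k)$. Lemma 5 gives the limit of each fixed term. The tail of the sum is controlled by Lemma 3(i), by $\sum_iq_i^k=1$, and by the bound $\sum_i|\dot q_i^k|\le Ck\tau_n$ from Lemma 4(i). Since $\partial_\tau\ell_\tau(\theta)=(\theta-M(\tau))\ell_\tau(\theta)$,
$$\frac1n\sum_i\left|\frac{n\delta r_n\rho_i}{\Pi}-\ell_\tau(\theta_i)\big[\tau(\theta_i-M(\tau))+\zeta^*\big]\right|\to0 .$$
The bracket equals $\tau(\theta_i-\theta^f)$, and $F$ has no atoms. ∎

**Proof of Proposition 6.** If $K=0$, then $\mathcal E_n=0$. Otherwise emission costs vanish by Proposition 1(ii). If $K=1$, tastes above $s/2$ buy from the winner and the others buy from the pool. If $K\ge2$, the value of consumption lies between $s\Lambda_W/2-p^1$ and $s\Lambda_W/2$, and both $p^1$ and $\Lambda_W-\Lambda_R$ tend to zero. In either case,
$$W_n=\frac s2\cdot\frac{3\Lambda_W+\Lambda_R}4+o(1).$$
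The first two claims now follow from Proposition 3.

Let $F$ be uniform, and pass to a subsequence with $\alpha_n\to\alpha$. If $\alpha=1$, then $\mathcal E_n\to3/4$. If $\alpha=0$, then (U1) gives $\limsup\mathcal E_n\le2M(4)-1<3/4$. If $0<\alpha<1$, every limit point of $\mathcal E_n$ has the form
$$\frac34+\frac12\Big[M(\sigma)-\frac12-3\big(1-M(\tau)\big)\Big],\qquad\pi(\sigma)=\pi(\tau),\quad0<\sigma=\lambda\tau<4 .$$
The bracket is negative, because (U2) and (U3) give
$$M(\sigma)-\tfrac12\le\sigma/12<3\pi(\sigma)=3\pi(\tau)\le3\big(1-M(\tau)\big).\qquad∎$$

**Proof of Proposition 7.** Here $B_i=q_i^1\Pi$ and $\lambda=2^{-(1-1/\beta)}$. Put $G(\tau)=M(\tau)-M(\lambda\tau)$. By (7) and Lemma 2(ii), $\Pi(\tau/h_n)\to sG(\tau)/4$ together with its $\tau$-derivative, uniformly on bounded subsets of $(0,\infty)$. As in Proposition 1(i), every pure equilibrium has $r>0$ and $\delta\rho_i=(\partial_rB_i)^+$. Thus
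$$\delta r=\sum_i(\partial_rB_i)^+ .\tag{16}$$

*Existence.* At $r=(\log n)^{-2}$, the right side of (16) is at least $\Pi'(r)\ge ch_n>\delta r$. Now fix $R\ge1$. By (4), (6), and Lemma 2(ii), for large $n$,
$$\Pi(R)\le s\sum_{j\le L}\frac{\eta_{n/j}}{jRh_{n/j}}\le\frac{C_0}{Rh_n},$$
with $C_0$ independent of $R$. By Lemmas 3(i) and 4(i), the right side of (16) at $r=R$ is then at most $C_1/R$, with $C_1$ independent of $R$. Choose $R$ with $\delta R^2>C_1$. By continuity, (16) has a solution in $[(\log n)^{-2},R]$ for every $\boldsymbol\theta$. The concavity argument in the proof of Proposition 1(ii) shows that $\rho_i=(\partial_rB_i)^+/\delta$ is a best response among nonnegative emissions.

*Effective precision diverges.* We claim that $\partial_\tau[\ell_\tau(1)G(\tau)]>0$ for all $\tau\ge0$. At zero it equals $(1-\lambda)/12$. For $\tau>0$, write $G(\tau)=\int_\lambda^1\pi(v\tau)\,dv/v$. The elasticity of $G$ is then a weighted average of $\zeta(v\tau)$ over $v\in[\lambda,1]$. The elasticity of $\ell_\tau(1)$ is $\tau(1-M(\tau))=1-\tau/(e^\tau-1)$, which increases in $\tau$. The claim follows by applying (U4) at each $v\tau$.

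Take a sequence of qualities whose empirical distribution converges to $F$. Suppose that $\tau_n\le T$ along a subsequence. By continuity, $\partial_\tau[\ell_\tau(\theta)G(\tau)]$ has a positive lower bound for $\tau\in[0,T]$ and $\theta$ near one. By Lemma 5, $n\,\partial_rB_i/h_n$ is then bounded below by a positive constant for a positive fraction of firms. The right side of (16) diverges while $r\le T/h_n$, a contradiction. Hence $\tau_n\to\infty$ almost surely.

*Welfare.* For fixed qualities and noise, the first $j$ firms maximize the sum of $r\theta_i+\varepsilon_i$ over sets of size $j$. Their average quality is therefore nondecreasing in $r$. For any $T$, its expectation at the equilibrium precision is thus at least $Q_j(T/h_n)-\Pr(\tau_n<T)$. Take $j=1$ and $j=L+1$, let $n\to\infty$, and then let $T\to\infty$. By Lemma 2(ii), the expected true qualities of the winner and of the pool both tend to one. Every consumer buys from one of these two grades.

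On $\{\tau_n\ge T\}$, (7) gives $\Pi\le s(1-Q_{L+1}(T/h_n))/2$. So expected industry revenue tends to zero. Each firm could emit nothing, so total emission costs are at most industry revenue. Hence $W_n\to s/2$. ∎

## References

Au, P. H., and Kawai, K. (2020). Competitive information disclosure by multiple senders. *Games and Economic Behavior*, 119.

Board, O. (2009). Competition and disclosure. *Journal of Industrial Economics*, 57.

Bouton, L., and Kirchsteiger, G. (2011). Good rankings are bad: Why reliable rankings can hurt consumers. CEPR Discussion Paper 8702.

Carlin, B. I. (2009). Strategic price complexity in retail financial markets. *Journal of Financial Economics*, 91.

David, H. A., and Nagaraja, H. N. (2003). *Order Statistics*, 3rd ed. Wiley.

Drugov, M., and Ryvkin, D. (2020). Tournament rewards and heavy tails. *Journal of Economic Theory*, 190.

Gabaix, X., Laibson, D., Li, D., Li, H., Resnick, S., and de Vries, C. G. (2016). The impact of competition on prices with numerous firms. *Journal of Economic Theory*, 165.

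Gabszewicz, J. J., and Thisse, J.-F. (1980). Entry (and exit) in a differentiated industry. *Journal of Economic Theory*, 22.

Gentzkow, M., and Kamenica, E. (2017). Competition in persuasion. *Review of Economic Studies*, 84.

Goel, S. (2022). Optimal grading contests. arXiv:2205.05207.

Grossman, S. J., and Stiglitz, J. E. (1980). On the impossibility of informationally efficient markets. *American Economic Review*, 70.

Hall, P., and Miller, H. (2010). Modeling the variability of rankings. *Annals of Statistics*, 38.

Harbaugh, R., and Rasmusen, E. (2018). Coarse grades: Informing the public by withholding information. *American Economic Journal: Microeconomics*, 10.

Hefti, A., Liu, S., and Schmutzler, A. (2022). Preferences, confusion and competition. *Economic Journal*, 132.

Ivanov, M. (2013). Information revelation in competitive markets. *Economic Theory*, 52.

Lazear, E. P., and Rosen, S. (1981). Rank-order tournaments as optimum labor contracts. *Journal of Political Economy*, 89.

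Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34.

Rehsmann, D., Roussillon, B., and Schweinzer, P. (2025). Contesting fake news. arXiv:2508.19837.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sanesi, B., and Vaccari, F. (2026). A case for competition in information provision. arXiv:2608.24129.

Shapiro, D. A., and Vu, T. P. (2025). Noisy certification in a duopolistic setting with loss-averse buyers. arXiv:2509.04146.

Spiegler, R. (2006). Competition over agents with boundedly rational expectations. *Theoretical Economics*, 1.

Wall, H. S. (1948). *Analytic Theory of Continued Fractions*. Van Nostrand.

Wang, Z. (2010). The optimal accuracy level in asymmetric contests. *B.E. Journal of Theoretical Economics*, 10.

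Whitmeyer, M. (2026). Labels. arXiv:2606.26064.
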